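\documentclass[12pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Cone}{\mathcal{C}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\allowdisplaybreaks

\begin{document}
\title[Best possible bounds in the CLT for estimators]
{Best possible Kolmogorov and Wasserstein bounds in the CLT for estimators in smooth models, and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how close an estimator can be to its efficient normal limit. The model is smooth and identifiable, and its log-likelihood is a sum of $O(T)$ exponentially mixing terms whose derivatives have moments of all orders. We prove a second-order convolution theorem: the locally uniform leading error terms of estimators are exactly the Edgeworth term of the maximum likelihood estimator plus a L\'evy generator applied to the normal distribution function. The same argument gives the minimax Kolmogorov and Wasserstein distances over all, possibly randomized, estimators. With the Cram\'er--Rao normalization, the first equals $\omega\max|\gamma_n|/(3\sqrt{2\pi})+o(T^{-1/2})$, where $\gamma_n$ is an explicit skewness and $\omega e^{\omega}=1/e$. The results apply to drift estimation for smooth, exponentially ergodic diffusions with Gaussian tails, observed with any step $\Delta\to0$ up to time $T\to\infty$. For the Ornstein--Uhlenbeck process, no estimator improves the known order $\max(T^{-1/2},\Delta^2)$ uniformly on a parameter interval, and we find the exact constant.
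\end{abstract}

\maketitle

\section{Introduction}

This paper is about the limits of normal approximation in parameter estimation. A Berry--Esseen bound compares a normalized estimator $Z$ with a standard normal variable $\N$, usually in one of the distances
\[
d_{Kol}(Z,\N)=\sup_{z\in\R}|\PP\{Z\le z\}-\Phi(z)|,\qquad
d_W(Z,\N)=\int_\R|\PP\{Z\le z\}-\Phi(z)|\,dz .
\]
Here $\Phi$ is the distribution function of $\N$, and $\phi=\Phi'$. We ask how small these distances can be made by the choice of the estimator.

The usual bounds concern a given estimator. For minimum contrast estimators, the work of Michel and Pfanzagl \cite{MP,Pf71} gives the order $n^{-1/2}$ for independent data, and \cite{HLP} treats Markov chains. Drift estimators in linear stochastic equations are ratios of Gaussian functionals, for which bounds were developed by Kim and Park \cite{KP} and by Es-Sebaiy and Alazemi \cite{EA}. Suppose that the Ornstein--Uhlenbeck (OU) process $dX_t=-\theta X_t\,dt+dW_t$, $X_0=0$, is observed at $t_i=i\Delta$, $0\le i\le n$, and let $T=n\Delta$. According to \cite[Theorem 4.4]{EA},
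\begin{equation}\label{EAbound}
d_{Kol}\Big(\sqrt{\tfrac{T}{2\theta}}(\widetilde\theta_n-\theta),\N\Big)\le C\max\big(T^{-1/2},\Delta^2\big),
\qquad \widetilde\theta_n:=\Big(\frac2n\sum_{i=1}^nX_{t_i}^2\Big)^{-1}.
\end{equation}
Other Gaussian models are studied in \cite{EC}. Such results do not say whether the two terms in \eqref{EAbound} are defects of the estimator or limits imposed by the data. Nor do they identify the best constant.

We answer both questions for smooth identifiable models whose log-likelihood is a sum of $O(T)$ exponentially mixing terms; see Assumptions $(\mathcal A_1)$--$(\mathcal A_3)$. Let $\psi(\theta)$ be a smooth real function of a vector parameter. Write $s_n^2$ for its Cram\'er--Rao bound and $\gamma_n=O(T^{-1/2})$ for the skewness \eqref{gamma} of its maximum likelihood estimator (MLE). We normalize by $s_n/\sqrt{1+v_n}$, where $v_n\to0$ is a smooth function of either sign. For a diffusion normalized as in \eqref{EAbound}, $v_n$ measures the information lost by sampling.

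\begin{itemize}
\item Theorem \ref{convolution} describes all the leading error terms that an estimator can have, locally uniformly in $\theta$. They are obtained from the term $-\phi(z)(\gamma_nz^2/6+v_nz/2)$ by a shift, a small Gaussian noise and rare jumps, and in no other way.
\item Theorem \ref{minimax} gives the minimax Kolmogorov and Wasserstein distances on a compact convex parameter set $K$ with nonempty interior. No regularity is required of the estimators, which may be randomized. For $v_n=0$,
\begin{equation}\label{headline}
\inf_{\check\psi}\sup_{\theta\in K}d_{Kol}\Big(\frac{\check\psi-\psi(\theta)}{s_n(\theta)},\N\Big)
=\frac{\omega}{3\sqrt{2\pi}}\max_{\theta\in K}|\gamma_n(\theta)|+o(T^{-1/2}),
\end{equation}
where $\omega=0.27846\ldots$ solves $\omega e^\omega=1/e$. A shifted and slightly smoothed MLE attains \eqref{headline}. In the Wasserstein distance, rare jumps give a strictly smaller constant than the best shift.
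\item Theorem \ref{diffusion} applies these results to nonlinear, possibly degenerate, ergodic diffusions, with no relation between $\Delta\to0$ and $T\to\infty$. For the OU process, the order in \eqref{EAbound} is minimax (Theorem \ref{OU}). If $T\Delta^4$ tends to $0$ or to $\infty$, the estimator $\widetilde\theta_n-(\frac32+2\omega)/T$ also attains the minimax Kolmogorov constant.
\end{itemize}

Theorem \ref{convolution} is a second-order counterpart of H\'ajek's theorem \cite{Haj}. The closest earlier work is the theory of second-order efficiency \cite{AT,Pf85}, which applies the Neyman--Pearson lemma to the test $\{\check\psi\le a\}$. That argument gives, in substance, the monotonicity in \eqref{mono} below, and it would suffice for the lower bound in \eqref{headline}. To describe all error terms, and to treat the Wasserstein distance and negative $v_n$, we use these tests against all local alternatives, together with the fact that they are nested in $a$. We also use the principle that two efficient tests rarely disagree \cite{BCZ}. Edgeworth expansions under mixing are well known \cite{GH,SY}; the uniform version needed here is proved by Tikhomirov's method \cite{Tik}. We have not found Theorems \ref{convolution} and \ref{minimax} in the literature, even for independent observations.

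Section \ref{prelim} collects the tools and defines the minimax constants. Section \ref{main} contains the main results. Section \ref{appl} applies them to independent observations, to diffusions and to the OU process.

\section{Preliminaries}\label{prelim}

We first recall some standard facts, and then study the variational problem that gives our constants. All limits are taken as $n\to\infty$, with $T=T_n\to\infty$.

\medskip\noindent$\bullet$ \textbf{Orders of magnitude.}
A quantity is $O(T^{-\infty})$ if it is $O(T^{-q})$ for every $q$. We write $X\prec a_n$, or $X=O_\prec(a_n)$, if $\PP\{|X|>T^\varepsilon a_n\}=O(T^{-\infty})$ for every $\varepsilon>0$. This holds if $\|X\|_q=O(a_n)$ for every $q$.

\medskip\noindent$\bullet$ \textbf{Mixing sums \cite[Sections 1.2 and 1.4]{Dou}.}
Suppose that the $\sigma$-fields $\mathcal F_1,\dots,\mathcal F_N$ have strong mixing coefficients $\alpha(m)\le Ce^{-cm}$. If $A$ depends on the indices up to $j$, and $B$ on those from $j+m$ on, then
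\begin{equation}\label{cov}
|\Cov(A,B)|\le C\alpha(m)^{1/2}\|A\|_4\|B\|_4 .
\end{equation}
Let $S=\sum_j\xi_j$, where the $\xi_j$ are $\mathcal F_j$-measurable and bounded in every $L^q$. Then $\|S-\E S\|_q=O(\sqrt N)$ for every $q$. By \eqref{cov}, the joint cumulants of orders two and three of such sums are $O(N)$.

\medskip\noindent$\bullet$ \textbf{Smoothing inequality \cite[XVI.3]{Fel}.}
Let $F$ be a distribution function and $G=\Phi+P\phi$, where $P$ is a polynomial with bounded degree and coefficients. Their Fourier--Stieltjes transforms satisfy
\begin{equation}\label{esseen}
\|F-G\|_\infty\le\int_{-T}^T|\widehat F(t)-\widehat G(t)|\,\frac{dt}{|t|}+\frac CT .
\end{equation}

\medskip\noindent$\bullet$ \textbf{Interpolation inequality.}
On a compact convex set with nonempty interior,
\begin{equation}\label{interp}
\|f\|_{C^j}\le C\|f\|_\infty^{1-j/m}\|f\|_{W^{m,\infty}}^{j/m},\qquad 0\le j<m .
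\end{equation}

\medskip\noindent$\bullet$ \textbf{L\'evy perturbations of the normal law.}
Put $\chi(x)=\max(-1,\min(x,1))$. Let $\Cone$ be the convex cone of functions
\begin{equation}\label{cone}
k(z)=b\phi(z)+\tau\phi'(z)+\int\big(\Phi(z-x)-\Phi(z)+\chi(x)\phi(z)\big)\,\nu(dx),
\end{equation}
where $b\in\R$, $\tau\ge0$, and $\nu$ is a measure on $[-\infty,\infty]\setminus\{0\}$ with $\int\chi^2d\nu<\infty$. Let $\Cone_0\subset\Cone$ consist of the functions
\begin{equation}\label{cone0}
k(z)=b\phi(z)+\int(\Phi(z-x)-\Phi(z))\,\nu(dx),
\end{equation}
where $\nu$ is finite and has bounded support. Since
\begin{equation}\label{mono}
\frac{\Phi(z-x)-\Phi(z)}{\phi(z)}=-\int_0^xe^{zw-w^2/2}\,dw,
\end{equation}
the ratio $k/\phi$ is nonincreasing for every $k\in\Cone$. For $\gamma,v\in\R$ and $p\in\{1,\infty\}$, define
\[
e_{\gamma,v}(z):=-\phi(z)\Big(\frac{\gamma z^2}6+\frac{vz}2\Big),\qquad
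\Psi_p(\gamma,v):=\inf_{k\in\Cone}\|e_{\gamma,v}+k\|_{L^p(\R)} .
\]
The function $\Psi_p$ is Lipschitz and positively homogeneous of degree one.

\begin{lemma}\label{Psi}
\textup{(i)} Every $k\in\Cone$ is a locally uniform limit of elements of $\Cone_0$. The infimum defining $\Psi_p$ may be taken over $\Cone_0$.

\textup{(ii)} $\Psi_p(\gamma,v)>0$ unless $\gamma=0$ and $v\le0$. Hence $\Psi_p(\gamma,v)\asymp|\gamma|+v$ for $v\ge0$.

\textup{(iii)} For $v\ge0$, the infimum $\Psi_\infty(\gamma,v)$ is attained by some $k=b\phi$, and
\begin{equation}\label{Psiformula}
\Psi_\infty(\gamma,v)=\sup_{x,y\ge0}\frac{\gamma(x^2-y^2)/6+v(x+y)/2}{1/\phi(x)+1/\phi(y)} .
\end{equation}
In particular, $\Psi_\infty(\gamma,0)=\omega|\gamma|/(3\sqrt{2\pi})$ and $\Psi_\infty(0,v)=v/(2\sqrt{2\pi e})$.

\textup{(iv)} If $\gamma\ne0$, then $\Psi_1(\gamma,v)<\min_b\|e_{\gamma,v}+b\phi\|_1$.
\end{lemma}

\begin{proof}
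(i) Delete the jumps in $[-\varepsilon,\varepsilon]$, and replace $\tau\phi'$ by a mass $2\tau/\varepsilon^2$ at $\varepsilon$. By Taylor's formula, this changes $k$ by $o(1)$ in both norms as $\varepsilon\to0$.

Next move the jumps beyond $\pm B$ to $\pm B$. The resulting functions $k_B\in\Cone_0$ converge locally uniformly to $k$ as $B\to\infty$. Let $k_\pm$ be the integrals of $\Phi(\cdot-x)-\Phi$ over $\{\pm x>1\}$. Moving the jumps decreases $|k_\pm|$ pointwise. As $z\to\pm\infty$, all terms other than $k_\pm$ have Gaussian decay, uniformly in $B$. Therefore $\limsup_B\|e_{\gamma,v}+k_B\|_p\le\|e_{\gamma,v}+k\|_p$.

(ii) Put $P(z)=\gamma z^2/6+vz/2$. If $\Psi_p(\gamma,v)=0$, then $P$ is a limit in $L^1_{loc}$ of nonincreasing functions $k/\phi$. So $P$ is nonincreasing.

(iii) Let $M$ be the right side of \eqref{Psiformula}. For $k\in\Cone$ and $x,y\ge0$, the monotonicity of $k/\phi$ gives
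\[
P(x)-P(-y)\le\|e_{\gamma,v}+k\|_\infty\big(1/\phi(x)+1/\phi(y)\big).
\]
Thus $\Psi_\infty\ge M$. Conversely, $v\ge0$ implies, for all real $z,z'$,
\[
P(z)-P(z')\le P(|z|)-P(-|z'|)\le M\big(1/\phi(z)+1/\phi(z')\big).
\]
The intervals $[P(z)-M/\phi(z),P(z)+M/\phi(z)]$ therefore intersect pairwise. They have a common point $b$, and $\|e_{\gamma,v}+b\phi\|_\infty\le M$. The special values follow from $\max_{t\ge0}t/(1+e^t)=\omega$ and $\max_xx\phi(x)=\phi(1)$.

(iv) By reflection we may assume $\gamma<0$. For an optimal $b$, the function $f=e_{\gamma,v}+b\phi$ has finitely many zeros and is positive outside a bounded interval. For $x>0$, the right derivative at $0$ of $\lambda\mapsto\|f+\lambda(\Phi(\cdot-x)-\Phi)\|_1$ equals
\[
\int\operatorname{sgn}f(z)\,(\Phi(z-x)-\Phi(z))\,dz\le-x+C .
\]
This is negative for large $x$.
\end{proof}

The letters $c$ and $C$ stand for positive constants whose values may vary. They never depend on $n$ or $\theta$.

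\section{Main results}\label{main}

Let $\Theta$ be a compact convex subset of a Euclidean space, with nonempty interior. For each $n$, the data have law $\PP_\theta$, $\theta\in\Theta$, with a positive density $e^{\ell(\theta)}$ with respect to a common measure. The following assumptions are made for all large $n$, uniformly in $\theta,\vartheta\in\Theta$.

\medskip\noindent\textbf{Assumption $(\mathcal A_1)$:}
We have $\ell=\sum_{j=1}^N\ell_j$ with $N\le CT$, where $\ell_j$ is $\mathcal F_j$-measurable. Under $\PP_\theta$, the $\sigma$-fields $\mathcal F_j$ satisfy $\alpha(m)\le Ce^{-cm}$. The functions $\ell_j$ are of class $C^5$, and for every $q$ and every partial derivative $\partial$ of order $1$ to $5$,
\[
\limsup_n\,\sup_{j,\theta,\vartheta}\E_\theta|\partial\ell_j(\vartheta)|^q<\infty .
\]

\noindent\textbf{Assumption $(\mathcal A_2)$:}
$\E_\theta[\ell(\theta)-\ell(\vartheta)]\ge cT|\vartheta-\theta|^2$.

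\medskip
We estimate $\psi(\theta)$, where $\psi\in C^3(\Theta)$ is real and $\nabla\psi$ does not vanish. Write $\ell',\ell'',\ell'''$ for the derivatives of $\ell$ at $\theta$, and set
\[
J:=\E_\theta[\ell'\otimes\ell'],\qquad s_n^2:=\nabla\psi\cdot J^{-1}\nabla\psi,\qquad u:=J^{-1}\nabla\psi/s_n,
\]
\begin{equation}\label{gamma}
\gamma_n(\theta):=\E_\theta\,\ell'''(u,u,u)-\E_\theta(u\cdot\ell')^3+3\psi''(u,u)/s_n .
\end{equation}

\noindent\textbf{Assumption $(\mathcal A_3)$:}
The normalization is $\sigma_n(\theta)=s_n(\theta)/\sqrt{1+v_n(\theta)}$, where $v_n\to0$ uniformly on $\Theta$ and $\nabla v_n$ is Lipschitz uniformly in $n$.

\medskip
Put $\rho=\rho_n:=T^{-1/2}+\sup_\Theta|v_n|$. An estimator $\check\psi$ is any measurable function of the data and of an independent randomization. Its error function is
\[
\Err_\theta(z):=\PP_\theta\Big\{\frac{\check\psi-\psi(\theta)}{\sigma_n(\theta)}\le z\Big\}-\Phi(z).
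\]
The Kolmogorov and Wasserstein distances are $\|\Err_\theta\|_\infty$ and $\|\Err_\theta\|_1$.

We record some consequences of the assumptions. Let $f$ be a polynomial in the derivatives of $\ell$ of orders $1$ to $3$. Fubini's theorem along segments, justified by $(\mathcal A_1)$, gives $\nabla\E_\theta f=\E_\theta[\nabla f+f\ell']$. This yields the Bartlett identities
\begin{equation}\label{bartlett}
\E\ell'=0,\quad \E\ell''=-J,\quad
\E\ell'''(u,u,u)+3\E[\ell''(u,u)\,u\cdot\ell']+\E(u\cdot\ell')^3=0 .
\end{equation}
It also shows that $J$, $\E\ell'''$, $\Cov(\ell',\ell'')$ and their gradients are sums of means and of joint cumulants of order at most three of mixing sums. All of them are therefore $O(T)$, and $J/T$ has a uniformly Lipschitz gradient. By $(\mathcal A_2)$, $J\ge cT$. Hence $s_n\asymp|u|\asymp T^{-1/2}$, and $\sqrt T\gamma_n$ is uniformly bounded and Lipschitz. Since \eqref{interp} gives $|\nabla v_n|\le C\rho^{1/2}$, we have
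\begin{equation}\label{slow}
|\gamma_n(\vartheta)-\gamma_n(\theta)|+|v_n(\vartheta)-v_n(\theta)|=o(\rho)
\quad\text{uniformly for }|\vartheta-\theta|\le T^{-2/5}.
\end{equation}

Three lemmas prepare the main theorems. The first two give the error function of a reference estimator.

\begin{lemma}\label{cf}
Let $S=\sum_{j=1}^N\xi_j$, where $\xi_j$ is centered and $\mathcal F_j$-measurable, with $\|\xi_j\|_q=O(T^{-1/2})$ for every $q$. Put $L=\lceil\log^2T\rceil$. Then
\[
\varphi(t):=\E e^{itS}=\exp\Big(-\frac{t^2}2\E S^2-\frac{it^3}6\E S^3+O\Big(\frac{t^4L^3}T\Big)\Big)+|t|\,O(T^{-\infty})
\]
for $|t|\le T^{1/5}$. If $\E S^2\ge1/2$, the same holds for $|t|\le T^{0.47}$.
\end{lemma}

\begin{proof}
Fix $j$. Let $U_1$ be the sum of the $\xi_l$ with $|l-j|\le L$. For $m\ge2$, let $U_m$ be the sum over $(m-1)L<|l-j|\le mL$. Put
\[
A_m=e^{itU_m}-1,\qquad E_m=e^{it(S-U_1-\dots-U_m)},\qquad\eta=|t|LT^{-1/2}\le T^{-0.02}.
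\]
Then $\|A_m\|_q=O(\eta)$ and $\E A_m=O(\eta^2)$. Iterating $E_m=E_{m+1}+A_{m+1}E_{m+1}$ gives, for every fixed $r$,
\begin{equation}\label{telescope}
E_m=\sum_{l=0}^{r-1}A_{m+1}\cdots A_{m+l}\,E_{m+l+1}+A_{m+1}\cdots A_{m+r}\,E_{m+r}.
\end{equation}
In each term of the sum, gaps of length $L$ separate the left and right parts of $E_{m+l+1}$ from $\xi_j$ and from the factors $A$. By \eqref{cov}, the corresponding expectations factorize up to $O(T^{-\infty})$. The last term is $O(\eta^r)$ in every $L^q$. Thus $\delta_m:=\max_{l\le m}|\E E_l-\varphi(t)|$ satisfies
\[
\delta_m\le C\eta^2(|\varphi(t)|+\delta_{m+r})+O(\eta^r)+O(T^{-\infty}).
\]
Iterate this $r$ times. Since $r$ is arbitrary, $\delta_m=O(\eta^2|\varphi(t)|)+O(T^{-\infty})$ for each fixed $m$.

Now take $m=0$ in \eqref{telescope} and multiply by $\xi_j$. We get
\[
\E[\xi_je^{itS}]=\big(\E[\xi_jA_1]+\E[\xi_jA_1A_2]+O(T^{-1/2}\eta^3)\big)\varphi(t)+O(T^{-\infty}).
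\]
Up to $O(T^{-1/2}\eta^3)$, the two expectations add up to $it\,\E[\xi_jU_1]-\frac{t^2}2\E[\xi_j(U_1^2+2U_1U_2)]$. By \eqref{cov}, this is $it\,\E[\xi_jS]-\frac{t^2}2\E[\xi_jS^2]+O(T^{-\infty})$. Summing over $j$,
\[
\varphi'(t)=\Big(-t\,\E S^2-\frac{it^2}2\E S^3+O\Big(\frac{|t|^3L^3}T\Big)\Big)\varphi(t)+O(T^{-\infty}).
\]
It suffices to consider $t>0$. In both stated ranges, the integral of the real part of the coefficient over any subinterval of $[0,t]$ is bounded above. Variation of constants completes the proof.
\end{proof}

\begin{lemma}\label{reference}
Let $\widehat\theta$ maximize $\ell$ on $\Theta$, and let $\zeta$ be an independent standard normal variable. There are functions $\beta_n=O(T^{-1/2})$ such that the error function $\Err^*_\theta$ of
\[
\psi^*:=\psi(\widehat\theta)-s_n(\widehat\theta)\beta_n(\widehat\theta)+T^{-19/20}\zeta
\]
satisfies $\|\Err^*_\theta-e_{\gamma_n(\theta),v_n(\theta)}\|_p=o(\rho)$ for $p\in\{1,\infty\}$, uniformly on compact subsets of the interior of $\Theta$.
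\end{lemma}

\begin{proof}
The bounds for mixing sums and Sobolev's embedding give
\begin{equation}\label{unif}
\sup_\vartheta|\partial\ell(\vartheta)-\E_\theta\partial\ell(\vartheta)|\prec\sqrt T
\end{equation}
for derivatives $\partial$ of orders $1$ to $4$. By $(\mathcal A_2)$,
\[
0\le\ell(\widehat\theta)-\ell(\theta)\le-cT|\widehat\theta-\theta|^2+O_\prec(\sqrt T)|\widehat\theta-\theta| .
\]
So $\widehat\theta-\theta\prec T^{-1/2}$, and $\widehat\theta$ solves the likelihood equation outside an event of probability $O(T^{-\infty})$. Put $\delta=J^{-1}\ell'$ and $F=u\cdot\ell'$, so that $\E F^2=1$ and $\E[\delta F]=u$. Expanding the likelihood equation and $\psi$, we obtain
\[
\frac{\psi(\widehat\theta)-\psi(\theta)}{s_n}=F+T^{-1/2}R(V)+O_\prec(T^{-1}),
\]
where $V=T^{-1/2}(\ell',\ell''+J)$, and $R$ is the quadratic form with bounded coefficients given by
\[
T^{-1/2}R(V)=(\ell''+J)(u,\delta)+\tfrac12(\E\ell''')(u,\delta,\delta)+\psi''(\delta,\delta)/(2s_n).
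\]
Let $(F^0,V^0)$ be centered Gaussian with the covariance of $(F,V)$. Gaussian regression and \eqref{bartlett} give
\begin{equation}\label{regression}
\begin{gathered}
\E[R(V^0)\mid F^0=z]=\E R(V)+R(\E[VF])(z^2-1),\\
\E F^3+6T^{-1/2}R(\E[VF])=\gamma_n .
\end{gathered}
\end{equation}
Define $\beta_n=T^{-1/2}\E R(V)-\gamma_n/6$. Like $\sqrt T\gamma_n$, the function $\sqrt T\beta_n$ is uniformly bounded and Lipschitz.

We now estimate the characteristic function of $Z_0=F+T^{-1/2}R(V)+T^{-19/20}\zeta/s_n$. The last term has variance of order $T^{-0.9}$, so $\E e^{itZ_0}=O(T^{-\infty})$ for $|t|\ge T^{0.46}$. For smaller $t$, consider
\[
f_t(a)=\E e^{i(tF+a\cdot V)},\qquad|a|\le1 .
\]
All derivatives of $f_t$ are bounded uniformly in $t$ and $n$. Lemma \ref{cf} applies to $S=(tF+a\cdot V)/(1+|t|)$ at the point $1+|t|$.

If $T^{1/20}\le|t|\le T^{0.46}$, the lemma gives $f_t=O(T^{-\infty})$. By \eqref{interp}, $\E[R(V)^me^{itF}]=O(T^{-\infty})$ for each $m$. Expanding $e^{itT^{-1/2}R(V)}$ to an arbitrarily high fixed order, we again get $\E e^{itZ_0}=O(T^{-\infty})$.

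If $|t|\le T^{1/20}$, then $f_t$ is within $O(T^{-0.35})$ of its Gaussian counterpart. By \eqref{interp}, their second derivatives differ by $O(T^{-1/3})$. Hence
\[
\E e^{itZ_0}=e^{-t^2/2}\Big(1-\frac{it^3}6\E F^3\Big)+\frac{it}{\sqrt T}\,\E[R(V^0)e^{itF^0}]+O\big(|t|T^{-5/6}+t^2T^{-0.9}\big).
\]
Combining the three ranges with \eqref{esseen} and \eqref{regression},
\[
\PP_\theta\{Z_0\le z\}=\Phi(z)-\phi(z)(\gamma_nz^2/6+\beta_n)+O(T^{-2/3})
\]
uniformly in $z$.

Finally, $Z:=(\psi^*-\psi(\theta))/s_n=Z_0-\beta_n+O_\prec(T^{-1})$. So the distribution function of $Z$ is $\Phi+e_{\gamma_n,0}+O(T^{-2/3})$. Since $Z\prec1$ and $\|Z\|_2=O(\sqrt T)$, the region $|z|>T^{0.1}$ contributes $O(T^{-\infty})$ to the $L^1$ norm of the remainder. The remainder is thus $o(T^{-1/2})$ in both norms. Replacing $z$ by $z/\sqrt{1+v_n}$ gives the result.
\end{proof}

The third lemma compares an arbitrary estimator with $\psi^*$, and it is the central step. Let $\theta_n$ stay in a compact subset of the interior of $\Theta$, and evaluate $s=s_n$, $u$ and $J$ at $\theta_n$. Since $\nabla\psi\cdot u=s$, for $|h|\le\log T$ there is a point
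\[
\theta(h)=\theta_n+\big(h+O(h^2T^{-1/2})\big)u\quad\text{with}\quad\psi(\theta(h))=\psi(\theta_n)+hs .
\]
Put $\kappa_h=s/\sigma_n(\theta(h))$. Then $\kappa_h\to1$ uniformly in $h$.

\begin{lemma}\label{key}
Suppose that $(\gamma_n,v_n)(\theta_n)/\rho\to(\gamma,v)$. Let $H=H_n\to\infty$ with $2H\le\log T$. Consider estimators $\check\psi$ such that, for every $B$,
\begin{equation}\label{hyp}
\sup_{|h|\le2H}\int_{-B}^B|\Err_{\theta(h)}(z)|\,dz=O(\rho).
\end{equation}
Then there is $k\in\Cone$ such that, along a subsequence and locally uniformly in $z$,
\[
\overline\Err_n(z):=\frac1{\rho H}\int_0^H\Err_{\theta(a-z)}(\kappa_{a-z}z)\,da\longrightarrow e_{\gamma,v}(z)+k(z).
\]
\end{lemma}

\begin{proof}
Write $\PP_h=\PP_{\theta(h)}$, and set
\[
Y=\frac{\psi^*-\psi(\theta_n)}s,\qquad\check Y=\frac{\check\psi-\psi(\theta_n)}s,\qquad
D_a=\mathbf 1_{\{\check Y\le a\}}-\mathbf 1_{\{Y\le a\}} .
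\]
Below, $h=a-z$, and the estimates are uniform for $0\le a\le3H/2$ and bounded $z$. Lemma \ref{reference} and \eqref{slow} give
\begin{equation}\label{diff}
\E_hD_a=\Err_{\theta(h)}(\kappa_hz)-\rho\,e_{\gamma,v}(z)+o(\rho).
\end{equation}

\emph{Step 1: one threshold.} Under each $\PP_{h_0}$ with $|h_0|\le\log T$, Taylor's formula at $\widehat\theta$ and \eqref{unif} give
\[
\ell(\theta(h))-\ell(\widehat\theta)=-\tfrac12(\theta(h)-\widehat\theta)\cdot J(\theta(h)-\widehat\theta)+O_\prec(T^{-1/2}),
\]
simultaneously for $|h|\le\log T$. Moreover $u\cdot J(\widehat\theta-\theta_n)=Y+O_\prec(T^{-9/20})$. Hence the event $\Omega_n$ on which $|Y|\le T$ and
\begin{equation}\label{LR}
\sup_{|h|\le\log T}\Big|\log\frac{d\PP_h}{d\PP_0}-\log\frac{\phi(Y-h)}{\phi(Y)}\Big|\le T^{-0.44}
\end{equation}
has probability $1-O(T^{-\infty})$ under all these laws. Define a finite signed measure $m_a$ by
\[
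\int f\,dm_a=\E_0\Big[f(a-Y)\,\frac{D_a}{\phi(Y)}\,\mathbf 1_{\Omega_n}\Big].
\]
It is nonpositive on $[0,\infty)$ and nonnegative on $(-\infty,0)$. By \eqref{LR},
\begin{equation}\label{laplace}
\E_hD_a=\int\phi(z-w)\,m_a(dw)+O\big(T^{-0.44}\,\PP_h\{D_a\ne0\}\big)+O(T^{-\infty}).
\end{equation}

\emph{Step 2: the remainder in \eqref{laplace} is $o(\rho)$.} Distribution functions are monotone and $\Phi$ is Lipschitz. So \eqref{hyp} implies $\Err_{\theta(h)}=O(\rho^{1/2})$ on bounded sets. Since $T^{-0.44}\le\rho^{0.88}$, it follows from \eqref{diff} and \eqref{laplace} that $\int e^{zw-w^2/2}m_a(dw)=O(\rho^{1/2})$. Subtract the values at $z-1$ and $z+1$, and use the sign of $m_a$. This gives
\[
\int\sinh|w|\,\phi(z-w)\,|m_a|(dw)=O(\rho^{1/2}).
\]
By \eqref{LR}, we deduce $\PP_h\{D_a\ne0,\ |Y-a|>\rho^{1/4}\}=O(\rho^{1/4})$. Lemma \ref{reference} gives $\PP_h\{|Y-a|\le\rho^{1/4}\}=O(\rho^{1/4})$. The remainder is therefore $O(\rho^{1.13})$.

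\emph{Step 3: compactness.} Let $\overline m_n=(\rho H)^{-1}\int_0^Hm_a\,da$ and $d_n(z)=\int e^{zw-w^2/2}\,\overline m_n(dw)$. We have shown that
\[
\overline\Err_n=e_{\gamma,v}+\phi\,d_n+o(1)
\]
locally uniformly. By \eqref{hyp} and Fubini's theorem, $d_n$ is bounded in $L^1_{loc}$. Furthermore,
\[
d_n(z)=d_n(0)-\int\frac{e^{zw}-1}w\,G_n(dw),\qquad G_n(dw):=-we^{-w^2/2}\,\overline m_n(dw)\ge0 .
\]
Thus $d_n$ is nonincreasing, and hence locally bounded uniformly in $n$. The bound on $d_n(-z)-d_n(z)$, for each $z>0$, shows that every exponential moment of $G_n$ is bounded in $n$. Along a subsequence, $d_n(0)\to b$, $G_n\to G$ weakly, and $\phi\,d_n$ converges locally uniformly to
\begin{equation}\label{limitk}
k(z)=b\phi(z)+G(\{0\})\phi'(z)+\int_{w\ne0}\big(\phi(z-w)-e^{-w^2/2}\phi(z)\big)\,m(dw).
\end{equation}
Here $m(dw)=-w^{-1}e^{w^2/2}G(dw)$ is the vague limit of $\overline m_n$ on $\R\setminus\{0\}$.

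The same bounds hold if we average over $[0,c]$ or $[H,H+c]$, with $c>0$ fixed. In particular, the integral of $|m_a|/\rho$ over either interval has bounded mass on compact subsets of $\R\setminus\{0\}$.

\emph{Step 4: nested thresholds.} Let $f\ge0$ be continuous with compact support in $(0,\infty)$. Since $\{\check Y>a+c\}\subset\{\check Y>a\}$,
\[
\int f(w-c)\,|m_{a+c}|(dw)=\E_0\Big[\frac{f(a-Y)}{\phi(Y)}\,\mathbf 1_{\{\check Y>a+c\}}\mathbf 1_{\Omega_n}\Big]\le\int f\,d|m_a| .
\]
Integrate over $a\in[0,H]$ and divide by $\rho H$. The boundary terms are $O(1/H)$ by Step 3, so
\[
\int f(w-c)\,|m|(dw)\le\int f\,d|m| .
\]
As $f$ and $c$ are arbitrary, $|m|$ has a nonincreasing density on $(0,\infty)$. In the same way, it has a nondecreasing density on $(-\infty,0)$. Write these densities as $\nu((w,\infty])$ and $\nu([-\infty,w))$. Then
\[
\int\chi^2d\nu=2\int_{0<|w|\le1}|w|\,|m|(dw)<\infty .
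\]
Replacing $e^{-w^2/2}$ by $\mathbf 1_{\{|w|\le1\}}$ in \eqref{limitk} only changes $b$. Since
\[
-\int_0^x\big(\phi(z-w)-\mathbf 1_{\{|w|\le1\}}\phi(z)\big)\,dw=\Phi(z-x)-\Phi(z)+\chi(x)\phi(z),
\]
Fubini's theorem puts $k$ in the form \eqref{cone}.
\end{proof}

\begin{theorem}[Second-order convolution theorem]\label{convolution}
Assume $(\mathcal A_1)$--$(\mathcal A_3)$. Let $\theta_0$ be an interior point of $\Theta$ with $(\gamma_n,v_n)(\theta_0)/\rho_n\to(\gamma,v)$. For a continuous function $e:\R\to\R$, the following are equivalent.
\begin{itemize}
\item[(a)] There are estimators such that, for every $B$,
\[
\sup_{|\theta-\theta_0|\le BT^{-1/2}}\ \sup_{|z|\le B}|\Err_\theta(z)-\rho_ne(z)|=o(\rho_n).
\]
\item[(b)] $e=e_{\gamma,v}+k$ for some $k\in\Cone$.
\end{itemize}
\end{theorem}

\begin{proof}
Assume (a), and take $\theta_n=\theta_0$. If $H\to\infty$ slowly enough, then \eqref{hyp} holds and $\overline\Err_n\to e$. Lemma \ref{key} gives (b).

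Conversely, let $k\in\Cone_0$ be given by \eqref{cone0}. Draw an independent variable $U$ with law $(1-\rho\,\nu(\R))\delta_0+\rho\,\nu$, and put
\begin{equation}\label{perturb}
\check\psi=\psi^*+\sigma_n(\theta_0)(U-\rho b).
\end{equation}
Condition on $U$, and use Lemma \ref{reference}, \eqref{slow} and $\sigma_n(\theta_0)/\sigma_n(\theta)\to1$. The shift contributes $\rho b\phi$, and the jumps contribute $\rho\int(\Phi(\cdot-x)-\Phi)\,\nu(dx)$. Thus
\begin{equation}\label{perturbed}
\|\Err_\theta-e_{\gamma_n(\theta),v_n(\theta)}-\rho k\|_p=o(\rho),\qquad p\in\{1,\infty\},
\end{equation}
for $|\theta-\theta_0|\le BT^{-1/2}$, and (a) follows. For general $k\in\Cone$, use Lemma \ref{Psi}(i) and a diagonal argument.
\end{proof}

From now on, $K$ is a compact convex subset of the interior of $\Theta$, with nonempty interior. Define
\[
\mathcal R_n^p:=\inf_{\check\psi}\sup_{\theta\in K}\|\Err_\theta\|_p .
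\]

\begin{theorem}[Minimax Berry--Esseen theorem]\label{minimax}
Under $(\mathcal A_1)$--$(\mathcal A_3)$, for the Kolmogorov distance $(p=\infty)$ and the Wasserstein distance $(p=1)$,
\[
\mathcal R_n^p=\max_{\theta\in K}\Psi_p\big(\gamma_n(\theta),v_n(\theta)\big)+o(\rho_n).
\]
In particular, \eqref{headline} holds.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Choose $\theta_n\in K$ within $CT^{-9/20}$ of a maximizer and at distance at least $T^{-9/20}$ from the boundary of $K$. By \eqref{slow}, the value at $\theta_n$ is within $o(\rho)$ of the maximum. Also $\theta(h)\in K$ for $|h|\le\log T$.

Consider estimators with $r_n:=\sup_K\|\Err_\theta\|_p$. Arguing along subsequences, we may assume that $r_n/\rho$ has a finite limit and that $(\gamma_n,v_n)(\theta_n)/\rho\to(\gamma,v)$. Then \eqref{hyp} holds with $H=\frac12\log T$. For each $B$,
\[
\|\overline\Err_n\|_{L^p[-B,B]}\le(1+o(1))\,r_n/\rho .
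\]
This is immediate for $p=\infty$. For $p=1$, substitute $h=a-z$, which ranges over an interval of length $H+2B$. Apply Lemma \ref{key} and let $B\to\infty$. We obtain
\[
\lim r_n/\rho\ge\|e_{\gamma,v}+k\|_p\ge\Psi_p(\gamma,v).
\]
The lower bound follows from the homogeneity and continuity of $\Psi_p$.

\emph{Upper bound.} Fix $\varepsilon>0$. The points $y(\theta)=(\gamma_n,v_n)(\theta)/\rho$ lie in a fixed compact set. Cover it by finitely many small balls, and choose a nearly optimal $k_i\in\Cone_0$ at each center. For a continuous partition of unity $(\lambda_i)$, convexity shows that $k_y=\sum_i\lambda_i(y)k_i$ satisfies
\[
\|e_y+k_y\|_p\le\Psi_p(y)+\varepsilon .
\]
Use the estimator \eqref{perturb}, with $\theta_0$ replaced by $\widehat\theta$ and $k$ by $k_{y(\widehat\theta)}$. The event $|\widehat\theta-\theta|>T^{-2/5}$ contributes $O(T^{-\infty})$ to both distances. Outside it, $\sigma_n(\widehat\theta)/\sigma_n(\theta)=1+o(1)$. By \eqref{slow}, the shift $b$ and the measure $\nu$ (in total variation) are also within $o(1)$ of their values at $\theta$.

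The shift has size $O(\rho)$, and the jumps are bounded and have probability $O(\rho)$. So the use of $\widehat\theta$ in place of $\theta$ changes the error function by $o(\rho)$ in both norms. Hence \eqref{perturbed} holds uniformly on $K$ with $k=k_{y(\theta)}$, and
\[
\mathcal R_n^p\le\max_K\Psi_p(\gamma_n,v_n)+\varepsilon\rho+o(\rho).
\]
Since $\varepsilon$ is arbitrary, the theorem is proved. Formula \eqref{headline} follows from Lemma \ref{Psi}(iii).
\end{proof}

\begin{remark}
For $p=\infty$ and $v_n\ge0$, Lemma \ref{Psi}(iii) allows us to take $\nu=0$, so a shift of $\psi^*$ is asymptotically minimax. For $p=1$ and nonzero skewness, Lemma \ref{Psi}(iv) shows that the best shift gives a strictly larger constant. If $v_n=0$ and $\gamma_n=0$ on $K$, the theorem only asserts that $\mathcal R_n^p=o(T^{-1/2})$.
\end{remark}

\section{Applications}\label{appl}

We now verify the assumptions in several models and evaluate the constants. When $\theta$ is scalar and $\psi(\theta)=\theta$, the identity $J'=-\E\ell'''-\E[\ell'\ell'']$ and \eqref{bartlett} reduce \eqref{gamma} to
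\begin{equation}\label{scalar}
\gamma_n=-\frac{3J'+\E_\theta\ell'''}{J^{3/2}} .
\end{equation}

\subsection{Independent observations}
This is the setting of \cite{MP,Pf71}. Taking $T=n$ in \eqref{headline} and using \eqref{scalar} gives the following.

\begin{corollary}
Let $X_1,\dots,X_n$ be i.i.d.\ with a positive density $f(x,\theta)$, where $\theta$ is scalar. Suppose that $\ell_j=\log f(X_j,\cdot)$ satisfies $(\mathcal A_1)$ and $(\mathcal A_2)$, and let $I$ be the Fisher information of one observation. Then
\[
\lim_{n\to\infty}\sqrt n\,\inf_{\check\theta}\sup_{\theta\in K}d_{Kol}\big(\sqrt{nI(\theta)}(\check\theta-\theta),\N\big)
=\frac\omega{3\sqrt{2\pi}}\max_{\theta\in K}\frac{|3I'(\theta)+\E_\theta\partial_\theta^3\log f(X_1,\theta)|}{I(\theta)^{3/2}} .
\]
\end{corollary}

\subsection{Discretely observed diffusions}
Consider, in $\R^d$,
\[
dX_t=b(X_t)\,dt+\Sigma(X_t)\big(g(\theta,X_t)\,dt+dW_t\big),\qquad X_0=x_0,
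\]
where $W$ is a Brownian motion of dimension $m\le d$. We observe $X$ at $t_i=i\Delta$, $0\le i\le n$, where $\Delta\to0$ and $T=n\Delta\to\infty$. See \cite{Ng} for recent first-order results on the exact MLE under such sampling.

\medskip\noindent\textbf{Assumption $(\mathcal D)$:}
The functions $b,\Sigma,g$ and a left inverse $\Sigma^+$ of $\Sigma$ are smooth, with all derivatives of polynomial growth in $x$. Also $|\nabla_\theta g|\le C(1+|x|)$. The equation does not explode, and it has a transition kernel $P^\theta_t$ and an invariant law $\pi_\theta$ such that, uniformly in $\theta,\vartheta\in\Theta$ and $t\ge0$,
\begin{gather*}
\|P^\theta_t(x,\cdot)-\pi_\theta\|_{TV}\le C(1+|x|)^Ce^{-ct},\qquad\E_\theta e^{c|X_t|^2}\le C,\\
\pi_\theta\big(|g(\vartheta,\cdot)-g(\theta,\cdot)|^2\big)\ge c|\vartheta-\theta|^2 .
\end{gather*}

The first two bounds are usually checked by a Lyapunov function and a minorization; see \cite{MSH} for elliptic and Langevin equations. The information per unit time in the continuous path is $I(\theta)=\pi_\theta(\nabla_\theta g^{\top}\nabla_\theta g)$. As in \eqref{EAbound}, we normalize by
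\begin{equation}\label{contnorm}
\sigma_n^2=\nabla\psi\cdot I^{-1}\nabla\psi/T .
\end{equation}

\begin{theorem}\label{diffusion}
Assume $(\mathcal D)$, $\Delta\to0$ and $T\to\infty$. Then $(\mathcal A_1)$--$(\mathcal A_3)$ hold with the normalization \eqref{contnorm}. Consequently, Theorems \ref{convolution} and \ref{minimax} apply.
\end{theorem}

\begin{proof}
Let $\mathcal G_i=\sigma(X_{t_{i-1}},X_{t_i})$ and
\[
\Lambda_i(\vartheta)=\int_{t_{i-1}}^{t_i}g(\vartheta,X_t)\cdot\Sigma^+(X_t)\big(dX_t-b(X_t)dt\big)-\frac12\int_{t_{i-1}}^{t_i}|g(\vartheta,X_t)|^2dt .
\]
Put $D=e^{\Lambda_i(\vartheta)-\Lambda_i(\theta)}$. By Girsanov's theorem and the Markov property, the log-likelihood is $\ell=\sum_i\lambda_i$, where $\lambda_i$ is $\mathcal G_i$-measurable and
\[
\lambda_i(\vartheta)-\lambda_i(\theta)=\log\E_\theta[D\mid\mathcal G_i].
\]
For each real $q$ and small $\Delta$, the Cauchy--Schwarz and Jensen inequalities give
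\[
(\E_\theta D^q)^2\le\E_\theta\exp\Big(C_q\int_{t_{i-1}}^{t_i}(1+|X_t|^2)\,dt\Big)\le C .
\]
Hence $\|D-1\|_q=O(\sqrt\Delta)$. By H\"older's inequality, a bound valid in all $L^q$ under one of the laws $\PP_\theta$ and $\PP'=D\cdot\PP_\theta$ is also valid under the other. These moment bounds and Sobolev's embedding allow us to differentiate under the conditional expectation.

Let $\partial$ be a derivative in $\vartheta$ of order $1$ to $5$. Then $\partial\lambda_i(\vartheta)$ equals $\E'[\partial\Lambda_i(\vartheta)\mid\mathcal G_i]$ plus a finite sum of conditional joint cumulants, of order at least two, of derivatives of $\Lambda_i$. Each $\partial\Lambda_i(\vartheta)$ is within $O(\Delta)$, in every $L^q$, of the $\mathcal G_i$-measurable variable
\[
\partial g(\vartheta,X_{t_{i-1}})\cdot\Sigma^+(X_{t_{i-1}})(X_{t_i}-X_{t_{i-1}}).
\]
So these cumulants are $O(\Delta^2)$, and $\varepsilon_i:=\partial\lambda_i(\vartheta)-\partial\Lambda_i(\vartheta)=O(\Delta)$. Given the path up to $t_{i-1}$, the conditional mean of $\varepsilon_i$ is $O(\Delta^2)$ under $\PP'$. Under $\PP_\theta$ it is $O(\Delta^{3/2})$, because $\varepsilon_i(D-1)=O(\Delta^{3/2})$.

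Group the steps into blocks of duration between $1$ and $2$, the last one possibly shorter. By Burkholder's inequality, the block sums of $\varepsilon_i$ are $O(\sqrt\Delta)$, and those of $\partial\Lambda_i$ are $O(1)$, in every $L^q$. The blocks are exponentially mixing by $(\mathcal D)$. This proves $(\mathcal A_1)$.

The same estimates show that the Hessian in $\vartheta$ of $T^{-1}\E_\theta[\ell(\theta)-\ell(\vartheta)]$ converges uniformly to that of $\frac12\pi_\theta(|g(\vartheta,\cdot)-g(\theta,\cdot)|^2)$. Both functions vanish at $\theta$ together with their gradients. This proves $(\mathcal A_2)$, and also $J/T\to I$ uniformly. The gradient of $J/T$ is uniformly Lipschitz, so the gradient of $I$ is Lipschitz too. This gives $(\mathcal A_3)$.
\end{proof}

In the next three cases, $v_n$ can be evaluated directly. The order $\Delta^2$ for scalar diffusions goes back to \cite{DF}, and the role of the L\'evy area is familiar from \cite{CC}.

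\begin{corollary}\label{examples}
In Theorem \ref{diffusion}, let $\theta$ be scalar, $\psi(\theta)=\theta$ and $g(\theta,x)=\theta g(x)$. Then
\[
\mathcal R^p_n=\max_{\theta\in K}\Psi_p\Big(-\frac{3I'(\theta)}{I(\theta)^{3/2}\sqrt T},\ \frac{a(\theta)}{I(\theta)}\Delta^r\Big)+o(T^{-1/2}+\Delta^r)
\]
in each of the following cases.
\begin{itemize}
\item[(a)] $\Sigma$ is the identity. Then $r=1$ and $a=\frac14\sum_{j<l}\pi_\theta\big((\partial_jg_l-\partial_lg_j)^2\big)$.
\item[(b)] $\Sigma$ is the identity and $g=\nabla V$. Then $r=2$ and $a=\frac1{12}\pi_\theta(|\nabla f|^2)$, where $f=\frac12\operatorname{div}g+(b+\theta g)\cdot g$.
\item[(c)] $X=(Q,P)\in\R^{2m}$, $dQ=P\,dt$ and $dP=-(\nabla V(Q)+\theta P)\,dt+dW$. Then $r=3$, $I=m/(2\theta)$ and $a=7m\theta^2/900$.
\end{itemize}
\end{corollary}

\begin{proof}
Since $\Lambda_i$ is quadratic, the preceding proof gives $\E\ell'''=o(T)$. By \eqref{interp}, $J'/T\to I'$. Thus \eqref{scalar} gives the stated value of $\gamma_n$, up to $o(T^{-1/2})$.

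Let $M_i=\int_{t_{i-1}}^{t_i}g(X_t)\cdot dW_t$. The scores $\lambda_i'=\E[M_i\mid\mathcal G_i]$ are martingale differences, so
\begin{equation}\label{loss}
J=TI-\sum_i\E\Var(M_i\mid\mathcal G_i)+O(1).
\end{equation}
Put $x=X_{t_{i-1}}$ and $B_t=\Delta^{-1/2}(X_{t_{i-1}+t\Delta}-x)$ for $0\le t\le1$. In case (c), use $P$ in place of $X$ to define $B$. Let $\overline B=\int_0^1B_t\,dt$. Then $\mathcal G_i$ is generated by $(x,B_1)$ in (a) and (b), and by $(x,B_1,\overline B)$ in (c).

Up to a $\mathcal G_i$-measurable term, $M_i=\Delta^{(r+1)/2}(A+o(1))$ in $L^2$, where $A$ is, respectively,
\[
\frac12\sum_{j<l}(\partial_jg_l-\partial_lg_j)(x)\int_0^1(B^jdB^l-B^ldB^j),\qquad
-\nabla f(x)\cdot\overline B,\qquad-\theta\int_0^1|B_t-\overline B|^2dt .
\]
In (a), expand $g$ to first order; the symmetric part of the iterated integral is a function of $B_1$. In (b), apply It\^o's formula to $V$. In (c), apply it to $V(Q)+|P|^2/2$, which also gives $I=m/(2\theta)$.

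By Girsanov's theorem and Pinsker's inequality, the law of $(x,B)$ is within $O(\sqrt\Delta)$, in total variation, of the law under which $B$ is an independent Brownian motion. Under both laws, $A$ is bounded in $L^4$. For a bounded variable, the expected conditional variance is an infimum of uniformly bounded mean squared errors, so it is Lipschitz in total variation. By truncation, we may compute $\E\Var(A\mid\mathcal G_i)$ for Brownian $B$, with a uniform error $o(1)$.

In (a), the L\'evy areas are orthogonal, have variance $1/4$, and are centered given $B_1$. In (b), each coordinate of $\overline B$ has conditional variance $1/12$. In (c), for one coordinate,
\begin{gather*}
\Var\int_0^1(B_t-\overline B)^2dt=2\sum_{j\ge1}(\pi j)^{-4}=\frac1{45},\\
\E\Big[\int_0^1(B_t-\overline B)^2dt\ \Big|\ B_1,\overline B\Big]=\frac{B_1^2}{12}+\frac{(\overline B-B_1/2)^2}5+\text{const}.
\end{gather*}
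The last variable has variance $13/900$, which leaves $7/900$. Averaging over $i$ in \eqref{loss}, we find $v_n=TI/J-1=a\Delta^r/I+o(\Delta^r)+O(1/T)$. Theorem \ref{minimax} concludes the proof.
\end{proof}

\subsection{The Ornstein--Uhlenbeck process}
We return to the model of \eqref{EAbound}, with $\psi(\theta)=\theta$, $\sigma_n^2=2\theta/T$ and $K=[\theta_-,\theta_+]$, where $0<\theta_-<\theta_+$. The following upper bounds are known for $\widetilde\theta_n$.
\begin{itemize}
\item Bishwal \cite{Bis} obtained a Kolmogorov bound of order $\max\big(\sqrt{\log T/T},\ T^2\Delta^2/\log T\big)$.
\item The order $\max(T^{-1/2},\Delta^2)$ was obtained in \cite{EAA} for the Wasserstein distance, and in \cite{EA} for the Kolmogorov distance.
\end{itemize}
The next theorem shows that the second order is best possible, and how to reach the best constant.

\begin{theorem}\label{OU}
Let $\Delta\to0$ and $T\to\infty$. For $p\in\{1,\infty\}$,
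\[
\mathcal R_n^p\sim\max_{\theta\in K}\Psi_p\Big(3\sqrt{\frac2{\theta T}},\ \frac{\theta^2\Delta^2}3\Big)\asymp\max\big(T^{-1/2},\Delta^2\big).
\]
In particular,
\[
\mathcal R_n^\infty\sim\frac\omega{\sqrt{\pi\theta_-T}}\quad\text{if }T\Delta^4\to0,\qquad
\mathcal R_n^\infty\sim\frac{\theta_+^2\Delta^2}{6\sqrt{2\pi e}}\quad\text{if }T\Delta^4\to\infty .
\]
In these two regimes, the nonrandomized estimator $\widetilde\theta_n-(\frac32+2\omega)/T$ has maximal Kolmogorov distance $(1+o(1))\mathcal R_n^\infty$ on $K$. In the first regime, that of $\widetilde\theta_n$ is asymptotically larger by the factor $e^{-1/4}/\omega=2.79\ldots$.
\end{theorem}

\begin{proof}
Assumption $(\mathcal D)$ follows from the Gaussian transition law. Apply Corollary \ref{examples}(b) with $g(x)=-x$, $I=1/(2\theta)$, $f(x)=\theta x^2-\frac12$ and $a=\theta/6$. Together with Lemma \ref{Psi}, this proves the statements on $\mathcal R_n^p$.

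Now write $\widetilde\theta_n=\theta/(1+y)$, where $y=\frac{2\theta}n\sum_iX_{t_i}^2-1$. Put $\delta=\sqrt{2/(\theta T)}$, $v=\theta^2\Delta^2/3$ and
\[
c_{ij}=2\theta\,\E[X_{t_i}X_{t_j}]=e^{-\theta|t_i-t_j|}-e^{-\theta(t_i+t_j)} .
\]
Uniformly on $K$, we have $\E y\sim-\delta^2/4$, and Wick's formula gives
\begin{align*}
\Var y&=\frac2{n^2}\sum_{i,j}c_{ij}^2=\frac2n\coth(\theta\Delta)+O(T^{-2})=\delta^2(1+v+o(\rho)),\\
\E(y-\E y)^3&=\frac8{n^3}\sum_{i,j,l}c_{ij}c_{jl}c_{li}\sim\frac8{T^2}\iint e^{-\theta(|s|+|t|+|s-t|)}ds\,dt=3\delta^4 .
\end{align*}
Lemma \ref{cf} applies to $F=-(y-\E y)/\sqrt{\Var y}$. Since $F$ is a centered Gaussian quadratic form, $|\E e^{itF}|$ has the form $\prod_j(1+4\mu_j^2t^2)^{-1/4}$ and is nonincreasing in $|t|$. It is therefore $O(T^{-\infty})$ for all $|t|\ge T^{1/20}$. By \eqref{esseen},
\[
\PP_\theta\{F\le x\}=\Phi(x)+\tfrac\delta2(x^2-1)\phi(x)+o(T^{-1/2})
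\]
uniformly in $x$. For $|z|\le\log T$, the event $\{\sqrt{T/(2\theta)}(\widetilde\theta_n-\theta)\le z\}$ equals $\{F\le x\}$, where
\[
x=\frac{\delta z/(1+\delta z)+\E y}{\sqrt{\Var y}}=z-\delta z^2-\frac\delta4-\frac{vz}2+o\big(\rho(1+z^2)\big).
\]
Hence the error function of $\widetilde\theta_n$ is
\[
\Err_\theta(z)=-\phi(z)\Big(\frac\delta2\Big(z^2+\frac32\Big)+\frac{vz}2\Big)+o(\rho).
\]
By monotonicity, this holds uniformly over all real $z$.

Subtracting $(\frac32+2\omega)/T$ from $\widetilde\theta_n$ subtracts $(\frac34+\omega)\delta$ from the normalized estimator. This replaces $z^2+\frac32$ by $z^2-2\omega$. The remaining claims follow from
\[
\sup_z\phi(z)|z^2-2\omega|=\frac{2\omega}{\sqrt{2\pi}},\qquad
\sup_z\phi(z)\Big(z^2+\frac32\Big)=\frac{2e^{-1/4}}{\sqrt{2\pi}},\qquad
\sup_z|z|\phi(z)=\frac1{\sqrt{2\pi e}} .\qedhere
\]
\end{proof}

\begin{remark}
The standardized third cumulant of $\sum_iX_{t_i}^2$ thus has exact order $T^{-1/2}$, and the same computation applies to the stationary process. The bound of order $T^{-3/2}$ quoted in \cite[Lemma 4.3]{EA} is therefore too strong. The estimate \eqref{EAbound} is unaffected.
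\end{remark}

\end{document}
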